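\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,times}
\usepackage[round]{natbib}
\newcommand{\Att}{\operatorname{Att}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\emb}{\operatorname{emb}}
\newcommand{\E}{\mathbb{E}}

\title{Summing the Tape: A Short Proof that\\ Kernel Transformers are Turing Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chowdhury, Solomou, Dubey and Sachan that GMM-RKS and GMM-PRF Transformers with positional embeddings are Turing complete. At each step our decoder outputs the difference between the symbol written and the symbol erased. The differences at a tape cell telescope, so the cell can be read from the sign of a single attention average. The construction has one decoder layer. It does not copy the input, search for a latest visit, break ties or treat first visits separately, and it invokes no other universality theorem. A small modification also removes the hard attention limit assumed in the original theorem.
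\end{abstract}

\section{Introduction}

Transformers can simulate Turing machines when their decoder is allowed to run for as long as it needs \citep{perez2019}. \citet{chowdhury2022} introduced Transformers whose attention kernel is learnt through its spectral distribution, and showed that two of these families, GMM-RKS and GMM-PRF, keep this property.

The difficulty in such a simulation is that a tape can be overwritten, while the past outputs of a decoder cannot. The usual solution, which \citet{chowdhury2022} follow, is to find the last time the head visited the current cell. This needs a way to prefer later visits to earlier ones and a separate rule for a cell that has never been visited. Their proof also begins with a phase that copies the input into the decoder. \citet{bhatta2020} avoid the search by simulating a recurrent network, but the tape is then handled inside the theorem of \citet{siegelmann1995}.

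An alternative is to record changes, as \citet{kraus2026} do in a different model. Write symbols as one-hot vectors. If a cell holds $a$, then $b$, then $c$, its changes add up to $(b-a)+(c-b)=c-a$. The order of the visits no longer matters, so there is nothing to search for. Hard attention already averages over all the visits to a cell, and taking signs turns this average back into the sum.

\textbf{Contributions:} We turn this observation into a proof of both Turing completeness theorems of \citet{chowdhury2022}, in their model (\S\ref{sec:analysis}). The proof consists of one telescoping identity and one pass through a single decoder layer (Appendix~\ref{app:proof}). As a separate addition, we use the same identity to show that the Gaussian kernel suffices at a fixed bandwidth, with no hard limit (Appendix~\ref{app:soft}).

\section{Kernel Transformers}

\subsection{Attention from a Spectral Distribution}\label{sec:att}

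A kernel $\kappa$ assigns to a query $x$, keys $K=(k_j)$ and values $V=(v_j)$ the vector
\begin{equation}\label{eq:att}
\Att(x,K,V)=\frac{\sum_j\kappa(x,k_j)\,v_j}{\sum_j\kappa(x,k_j)}.
\end{equation}
Both families draw frequencies $\omega_1,\dots,\omega_M$ from a learnable Gaussian mixture. The inner products of their feature maps are
\begin{equation}\label{eq:kernels}
\kappa_{\rm RKS}(x,k)=\frac1M\sum_{i=1}^M\cos\big(\omega_i^T(x-k)\big),\qquad
\kappa_{\rm PRF}(x,k)=\frac1M\sum_{i=1}^M e^{\omega_i^T(x+k)-\|x\|^2-\|k\|^2}.
\end{equation}

\paragraph{Gaussian Attention:} Give every mixture component zero mean and identity covariance. Both kernels then have expectation $e^{-\|x-k\|^2/2}$ (Lemma S.1). We call Eq.~\ref{eq:att} with this kernel \emph{Gaussian attention}.

\paragraph{Hard Attention:} Multiply queries and keys by a factor tending to infinity. Gaussian attention tends to \emph{hard attention}, which returns the mean of the $v_j$ over all $j$ that minimise $\|x-k_j\|$. This is the mechanism for which \citet[Appendix A.3]{chowdhury2022} establish Turing completeness, and it is the same for both families.

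\subsection{Analysis}\label{sec:analysis}

The first two statements are Theorems 1 and 2 of \citet{chowdhury2022}. As there, attention is hard. The architecture is defined in Appendix~\ref{app:def}.

\paragraph{Theorem 1:} \textit{With positional embeddings, GMM-RKS Transformers form a Turing complete class.}

\paragraph{Theorem 2:} \textit{With positional embeddings, GMM-PRF Transformers form a Turing complete class.}

\medskip\noindent
Appendix~\ref{app:proof} proves both at once. It needs one mixture component, an encoder layer that is the identity, and one decoder layer with a single head in each attention block. Queries and keys are scalars, all weights lie in $\{-1,0,1\}$, and the only positional information is the index $j$.

The next statement goes beyond the original theorems and is not used in their proof.

\paragraph{Proposition 3:} \textit{Every recursively enumerable language is accepted by a Transformer with Gaussian attention, rational weights and one decoder layer. Suppose its kernel is replaced by $\kappa_{\rm RKS}$ or $\kappa_{\rm PRF}$. Then, for each input and each $\tau$, its first $\tau$ outputs are unchanged with probability tending to $1$ as $M\to\infty$.}

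\medskip\noindent
The proof is given in Appendix~\ref{app:soft}. Neither this paper nor the original proof shows that one finite $M$ works for all inputs.

\paragraph{Complexity Analysis:} The construction for Theorems 1 and 2 takes two decoder steps per machine step. The original takes one, after first copying the input. On an input of length $n$, the numbers used in the first $t$ steps have $O(\log(n+t))$ bits. Table~\ref{tab:compare} compares the ingredients of the proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lclccl@{}}
\toprule
 & Decoder & A cell is & Input loading & First-visit & Universality\\
Proof & layers & read from & phase & case & theorem cited\\
\midrule
\citet{perez2019} & 3 & its latest write & yes & yes & none\\
\citet{bhatta2020} & 1 & a numeric stack & yes & -- & Siegelmann--Sontag\\
\citet{chowdhury2022} & 2 & its latest write & yes & yes & none\\
This paper & 1 & the sign of a mean & no & no & none\\
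\bottomrule
\end{tabular}
\caption{Turing completeness proofs for encoder--decoder Transformers with hard attention. The first two use a different score and activation from the last two.}
\label{tab:compare}
\end{table}

\section{Related Work}

\subsection{Reading the Tape from the History}

\noindent\textbf{Latest write:} Retrieval of the latest write goes back to \citet{perez2019} and is used by \citet{wei2022}, \citet{merrill2024} and \citet{qiu2025}. From \citet{chowdhury2022} we keep two devices: the head position is fed back as an integer, and a query past the end of the input returns the final blank. Consulting the input at the head position, instead of copying it, appears in \citet{wei2022}. Machines that either write or move at each step are due to \citet{post1947}.

\smallskip\noindent\textbf{Logs of changes:} The closest argument is that of \citet[Theorem A.3]{kraus2026}, and the idea of recovering a cell from its initial symbol and its logged changes is already there. They work in the counting language C*-RASP, name the cells by tokens from a growing alphabet, and count changes separately for each pair of distinct symbols. Here one signed vector replaces these counts, and one nearest-key head in a fixed network evaluates it. We add the resulting one-layer construction, and the observation that telescoping also bounds the interference between cells under Gaussian attention. Writing ``new minus old'' to a key is also the delta rule of \citet{schlag2021}. Comparing one average with another to cancel their normaliser, as in Appendix~\ref{app:soft}, is a known device; see for example \citet{sun2026}.

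\subsection{Other Routes to Universality}

Other proofs pass through an intermediate model: recurrent networks or their numeric stacks \citep{bhatta2020,yin2026}, queue machines \citep{li2025}, or counter machines \citep{jiang2025,sun2026}. In particular, \citet{sun2026} treats exact linear attention on unary inputs. Such proofs must also show, or cite, that the intermediate model is universal. Several of them address restrictions that are absent here, such as discrete output tokens, layer normalisation or continuous activations. Our proof uses the vector feedback and the perceptron activation that the model of \citet{chowdhury2022} provides.

\section{Conclusion}

A tape equals its initial content plus the sum of the changes made to it. In a kernel Transformer, cross-attention supplies the first term and self-attention supplies the second, up to a positive factor. One decoder layer is therefore enough for Turing completeness, with either hard or Gaussian attention.

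\appendix
\section{Proof of Theorems 1 and 2}

\subsection{Definitions}\label{app:def}

\textbf{Transformer:} We use the architecture of \citet[Appendix A.1]{chowdhury2022}. A \emph{network} is a map $x\mapsto W_2\,\sigma(W_1x+b_1)+b_2$. The activation $\sigma$ acts coordinatewise and is either $\ReLU$ or the perceptron $H$, where $H(x)=1$ for $x>0$ and $H(x)=0$ otherwise. All weights are rational.

The input $w_1\dots w_n$ ends with a blank $w_n$ and is embedded as $\emb(w_j)+\pos(j)$. An encoder layer applies self-attention and then a perceptron network, each with a residual connection. Two ReLU networks turn the encoder output into keys $K^e$ and values $V^e$. The decoder starts from a seed $y_1$. Writing $\bar y_t=y_t+\pos(t)$, a one-layer decoder computes
\begin{align*}
p_t&=\bar y_t+\Att\big(W_q\bar y_t,\ (W_k\bar y_j)_{j\le t},\ (W_v\bar y_j)_{j\le t}\big),\\
a_t&=p_t+\Att(W_q'p_t,\ K^e,\ V^e),\\
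z_t&=a_t+O(a_t),\\
y_{t+1}&=F(z_t),
\end{align*}
where $O$ is a perceptron network and $F$ is a ReLU network.\footnote{The displayed definition in \citet{chowdhury2022} has $y_i$ in place of $p_i$ as the second residual. We follow their proof, whose second decoder layer uses $p_i$, as does the definition in \citet{perez2019}.} Deeper decoders repeat the first three lines.

Following \citet{perez2019}, the input is accepted if some $y_t$ lies in a given set of final vectors. The embeddings and the test for a final vector must be computable in linear time. A class is \emph{Turing complete} if it accepts exactly the recursively enumerable languages. With hard attention each decoder step is a finite rational computation, so every accepted language is recursively enumerable. It remains to simulate an arbitrary machine.

\medskip\noindent\textbf{Turing Machine:} A machine has tape alphabet $\Sigma$ and cells $1,2,\dots$. It starts at cell $1$, never moves off the tape, and accepts by entering a final state. A machine that has stopped keeps its state and moves right forever, so an instruction always applies.

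Split each instruction $(q,s)\mapsto(q',s',d)$, where $d=\pm1$, into a write and a move, using a new state $[q',d]$:
\begin{equation}\label{eq:split}
\delta(q,s)=([q',d],\,s',\,0),\qquad \delta([q',d],\,b)=(q',\,b,\,d)\quad\text{for all }b\in\Sigma.
\end{equation}
Thus \emph{a step that moves the head does not change the tape}. Let $Q$ be the enlarged state set. We identify states and symbols with their one-hot vectors.

At time $t\ge1$, let $q_t$ be the state, $h_t$ the head position, $T_t(c)$ the symbol in cell $c$, and $s_t=T_t(h_t)$ the scanned symbol. Since $w_n$ is blank, the initial tape is $T_1(c)=w_{\min(c,n)}$.

\subsection{The Proof}\label{app:proof}

\textbf{The Tape:} Put $\Delta_1=0$, and put $\Delta_{t+1}=s'-s_t$ when $\delta(q_t,s_t)=(q',s',d)$. By Eq.~\ref{eq:split}, either $h_{t+1}=h_t$ or $\Delta_{t+1}=0$. In both cases $T_{t+1}$ is obtained from $T_t$ by adding $\Delta_{t+1}$ to cell $h_{t+1}$. Hence, for every cell $c$,
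\begin{equation}\label{eq:tel}
T_t(c)-T_1(c)=\sum_{j\le t:\ h_j=c}\Delta_j .
\end{equation}

\noindent\textbf{Encoder:} Vectors have six blocks, of sizes $|Q|,1,|\Sigma|,|\Sigma|,|\Sigma|,1$. Let $\emb(s)=[0,0,0,0,s,0]$ and $\pos(j)=[0,0,0,0,0,j]$.\footnote{The original embedding $(1,j,1/j,1/j^2)$ serves equally well: its other three coordinates are ignored.} The encoder layer has zero weights, so it is the identity. The two ReLU networks copy nonnegative coordinates to give the key $j$ and the value $[0,0,0,0,w_j,0]$.

\medskip\noindent\textbf{Invariant:} We show by induction that
\[
y_t=[\,q_t,\ h_t,\ \Delta_t,\ 0,\ 0,\ 0\,].
\]
For $t=1$ this defines the seed, which does not depend on the input. Assume it holds up to time $t$.

\medskip\noindent\textbf{Self-Attention:} Use the query $h_t$, the keys $h_j$ and the values $[0,0,0,\Delta_j,0,0]$. The key at $j=t$ equals the query, so the nearest keys are exactly those with $h_j=h_t$. Let $N_t\ge1$ be their number. By Eq.~\ref{eq:tel}, the fourth block receives
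\[
m_t=\frac{s_t-T_1(h_t)}{N_t}.
\]

\noindent\textbf{Cross-Attention:} Use the query $h_t$ again. The nearest of the keys $1,\dots,n$ is $\min(h_t,n)$, so
\[
a_t=[\,q_t,\ h_t,\ \Delta_t,\ m_t,\ T_1(h_t),\ t\,].
\]

\noindent\textbf{Feed-Forward Network:} The entries of $s_t-T_1(h_t)$ lie in $\{-1,0,1\}$, so this vector equals $\sgn(m_t)=H(m_t)-H(-m_t)$. Let $O$ add it to the fifth block. Then
\[
z_t=[\,q_t,\ h_t,\ \Delta_t,\ m_t,\ s_t,\ t\,].
\]

\noindent\textbf{Output Network:} Writing $(q',s',d)=\delta(q,s)$ in each summand, let
\begin{equation}\label{eq:F}
F(z_t)=[\,0,\ \ReLU(h_t),\ 0,0,0,0\,]+\sum_{(q,s)\in Q\times\Sigma}\ReLU\big(q^Tq_t+s^Ts_t-1\big)\,[\,q',\ d,\ s'-s,\ 0,0,0\,].
\end{equation}
The unit indexed by $(q,s)$ is $1$ if $(q,s)=(q_t,s_t)$ and $0$ otherwise, and $h_t\ge1$. So $F(z_t)=[q_{t+1},h_{t+1},\Delta_{t+1},0,0,0]$, which completes the induction.

Call a vector final if its first block is a final state. The Transformer then accepts exactly when the machine does. The two families have the same hard attention by Lemma S.1, so both theorems follow. \hfill$\square$

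\subsection{Lemma S.1}

\subsubsection{Statement}
If the frequencies have law $\mathcal N(0,I)$, both kernels in Eq.~\ref{eq:kernels} have expectation $e^{-\|x-k\|^2/2}$.

\subsubsection{Proof}
This is the standard Gaussian calculation. We have $\E\cos(\omega^Tv)=e^{-\|v\|^2/2}$ and $\E\,e^{\omega^Tv}=e^{\|v\|^2/2}$. Take $v=x-k$ in the first formula. Take $v=x+k$ in the second, and use $\frac12\|x+k\|^2-\|x\|^2-\|k\|^2=-\frac12\|x-k\|^2$. \hfill$\square$

\section{Removing the Hard Limit}\label{app:soft}

We prove Proposition 3 by modifying the construction above. By Eq.~\ref{eq:split}, the machine writes at odd times and moves at even times. In particular $h_{2i-1}=h_{2i}$, and the scanned symbol is needed only at odd times.

\subsection{Gaussian Attention}

Add the scalar $\epsilon_t=(-1)^{t-1}$ to the invariant for $y_t$. Add also a scalar block and a symbol block, both zero in $y_t$, to hold the quantities $r_t$ and $\hat s_t$ below. Assume the invariant up to time $t$.

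Double all queries and keys. Cells at distance $\ell$ then have kernel value $g(\ell)=e^{-2\ell^2}$, and
\begin{equation}\label{eq:tail}
\sum_{\ell\in\mathbb Z\setminus\{0\}}g(\ell)\le\frac{2}{e^2-1}<\frac13 .
\end{equation}

\noindent\textbf{Self-Attention:} Let $Z_t=\sum_{j\le t}g(h_t-h_j)$, and let $m_t$ be the attention average of the $\Delta_j$. Grouping the terms by cell and using Eq.~\ref{eq:tel} gives
\[
Z_tm_t=\sum_{c\ge1}g(h_t-c)\,\big(T_t(c)-T_1(c)\big).
\]
Each difference has entries in $\{-1,0,1\}$, however often its cell was visited. By Eq.~\ref{eq:tail}, $Z_tm_t$ is within $1/3$ of $s_t-T_1(h_t)$ in every coordinate.

Let the same head also return the average $r_t$ of the $\epsilon_j$. For odd $t$, the terms $j=2i-1$ and $j=2i$ cancel and only $j=t$ remains. Thus $r_t=1/Z_t$.

\medskip\noindent\textbf{Cross-Attention:} Let $j^*=\min(h_t,n)$. For $1\le j\le n$ we have $(h_t-j)^2\ge(h_t-j^*)^2+(j-j^*)^2$, so position $j$ has normalised weight at most $g(j-j^*)$. By Eq.~\ref{eq:tail}, the result $u_t$ is within $1/3$ of $w_{j^*}=T_1(h_t)$ in every coordinate.

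\medskip\noindent\textbf{Feed-Forward Network:} Let $O$ write
\begin{equation}\label{eq:round}
\hat s_t=H\big(u_t-\tfrac12\big)+H\big(m_t-\tfrac12r_t\big)-H\big(-m_t-\tfrac12r_t\big)
\end{equation}
into the new symbol block, with scalars subtracted from every coordinate. For odd $t$, the first term is $T_1(h_t)$ and the other two together give $s_t-T_1(h_t)$, so $\hat s_t=s_t$. For every $t$, the entries of $\hat s_t$ are at most $2$.

\medskip\noindent\textbf{Output Network:} Change the units in Eq.~\ref{eq:F} as follows. For an original state $q$, use $\ReLU(2q^Tq_t+s^T\hat s_t-2)$. This vanishes unless $q=q_t$, in which case $t$ is odd and it equals $s^Ts_t$. For a new state $q=[q',d]$, the vector $[q',d,0,\dots,0]$ does not depend on $s$, so replace the $|\Sigma|$ units by the single unit $\ReLU(q^Tq_t)$. Finally, output $\epsilon_{t+1}=\ReLU(-\epsilon_t)-\ReLU(\epsilon_t)$. The invariant holds at time $t+1$, which proves the first assertion.

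\subsection{Sampled Features}

Fix the input and $\tau$. The first $\tau$ steps of the run above use finitely many kernel values. All attention denominators are positive. At odd times every argument of $H$ in Eq.~\ref{eq:round} is nonzero, and at even times the output does not depend on which perceptrons fire. Hence there is $\eta>0$ such that changing each of these kernel values by less than $\eta$ leaves, by induction on $t$, the first $\tau$ outputs unchanged. By Lemma S.1 and the law of large numbers, the sampled values are all this close with probability tending to $1$ as $M\to\infty$. \hfill$\square$

\end{document}
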